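\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\C{\mathscr{C}}
\def\G{\mathfrak{G}}
\def\one{\mathbf{1}}

\title{On the Covering Radius of Group Codes in Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Manhattan and Lee distances are compared on subgroups of $\Z_{m_1}\times\cdots\times\Z_{m_n}$. The two minimum distances always coincide, but the two covering radii do not. For subgroups of $\Z_q^n$, with $n$ unrestricted, the supremum of the ratio of the covering radii is shown to lie between $q/2$ and $q/2+2$. When all $m_i\le q$, the ratio is shown to be $O(\Lambda)$, where $\Lambda=\min\{q,\log(q\log 2n),\log 2n\}$. As a consequence, the least length at which the ratio $q/2$ occurs is doubly exponential in $q^{1+o(1)}$. Codes of length $n$ with all $m_i\le q$ and ratio $\Omega(\sqrt{\Lambda})$ are constructed for all $q$ and $n$, and codes with ratio $\Omega(\Lambda/\log 2\Lambda)$ when $q\le\log 2n$. The main tool is a bound for directed distances in abelian Cayley graphs that does not depend on the order of the group.
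\end{abstract}

\maketitle

\section{Introduction}\label{S1}

The set $\G=\prod_{i=1}^n[0,m_i-1]$ is the vertex set of a product of paths, whose metric is the Manhattan distance. It is also the vertex set of a product of cycles, whose metric is the Lee distance. The first graph is obtained by cutting the second one open. Garc\'ia-Claro and Gutierrez \cite{GG} studied codes in $\G$ with the Manhattan distance, called grid codes. They observed that balls are smallest at the corners. They also regarded $\G$ as the group $\prod_i\Z_{m_i}$, and bounded the minimum Manhattan distance of a cyclic subgroup from below by its minimum Lee distance.

It is natural to ask what a subgroup gains or loses through the cut. For packing the answer is nothing, since the two minimum distances are always equal (Theorem \ref{mindist}). This short observation is close to a theorem of Zhou and Xu \cite{ZX}, who showed that translating a good lattice point set does not decrease its minimum distance. For covering the situation is different, because a point of the boundary can no longer reach the codewords across the cut. Let $\rho$ and $\rho_L$ denote the Manhattan and Lee covering radii. The following question does not seem to have been considered: \emph{how large can $\rho/\rho_L$ be for a group code?}

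From a corner, each coordinate can move in only one direction. So the question is tied to the comparison of the directed and undirected diameters of a Cayley graph of an abelian group $\Gamma$. Babai \cite{Babai} bounded the directed diameter of any Cayley graph by a polynomial in the undirected diameter and $\log|\Gamma|$, and Skresanov \cite{Skresanov} extended this to vertex-transitive graphs. In the abelian case, Ruzsa's inequality $|kA|\ge|A-A|^{1-2^{-k}}$ \cite{Ruzsa} bounds the ratio of the diameters by $O(\log\log|\Gamma|)$. For codes with all $m_i\le q$ this gives $\rho/\rho_L=O(\log n+\log\log q)$.

In the other direction, Haight \cite{Haight} and Ruzsa \cite{Ruzsa} constructed sets with $A-A=\Gamma$ and $kA\ne\Gamma$. Hence the ratio of the diameters is unbounded \cite[Corollary 5.2]{Skresanov}. Ruzsa's groups are products of many large distinct primes, and their order is a tower function of $k$. A continuous relative of the question compares the lattice covering radii of a convex body $K\subseteq\mathbb{R}^n$ and of $K-K$. Reis and Rothvoss \cite[Theorem 7]{RR} bounded their ratio by $O(\log^3 2n)$; see \cite{LWX} for later work on that problem.

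The first aim of this work is to determine the largest value of $\rho/\rho_L$ over the alphabet $\Z_q$ up to an additive constant. It lies between $q/2$ and $q/2+2$. The second aim is to show that short codes are far from this extreme. If all $m_i\le q$, then
\[
\rho\le c\,\min\{\log(q\log 2n),\ \log 2n\}\,\rho_L
\]
for an absolute constant $c$. For alphabets of size polynomial in $\log n$, this replaces the factor $\log n$ above by $\log\log n$, which is optimal up to a factor $\log\log\log n$ once $q\ge\log\log n$. The bound follows from a statement about any abelian group with $n$ generators and undirected diameter $D$. For $R\ge2$, every element is a word of length $O(D\log(R\log 2n))$ in which at most $D/R$ letters are inverses of generators.

The paper is organized as follows. In Section \ref{S2}, the minimum distances are compared and the covering radii are expressed through syndromes. In Section \ref{S3}, the bound in terms of the alphabet is proved, together with a construction that nearly attains it. In Section \ref{S4}, the bound in terms of the length is proved. Finally, in Section \ref{S5}, short codes with a large ratio are constructed, and all the bounds are compared.

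\section{Preliminaries}\label{S2}

From now on $[n]=\{1,\dots,n\}$, $m_i\ge2$, and $\log$ is the logarithm to base $2$. The grid $\G$ is identified with $\prod_i\Z_{m_i}$, and
\[
d(x,y)=\sum_{i=1}^n|x_i-y_i|,\qquad d_L(x,y)=\sum_{i=1}^n\min\{|x_i-y_i|,\,m_i-|x_i-y_i|\}.
\]
A \emph{group code} will be a proper subgroup $\C$ of $\G$. Its covering radii are $\rho(\C)=\max_x d(x,\C)$ and $\rho_L(\C)=\max_x d_L(x,\C)$, so that $1\le\rho_L(\C)\le\rho(\C)$. Its minimum distances are denoted by $d(\C)$ and $d_L(\C)$.

\begin{theorem}\label{mindist}
If $\C\neq\{0\}$ is a group code, then $d(\C)=d_L(\C)$.
\end{theorem}

\begin{proof}
Since $d\ge d_L$, it suffices to show that $d(\C)\le d_L(\C)$. Let $c\in\C$ be a nonzero word of least Lee weight. The $i$-th coordinates of $c$ and $2c$ differ by $c_i$ if $2c_i<m_i$, and by $m_i-c_i$ otherwise. Hence $d(c,2c)=d_L(c,0)=d_L(\C)$, and $2c\ne c$.
\end{proof}

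In particular, the lower bound for $d(\C)$ in \cite[Theorem 6.1(4)]{GG} that involves $d_L(\C)$ is always an equality.

\begin{example}
Let $\C=\{00,12,24,31,43\}\subseteq\Z_5^2$. This is a perfect Lee code, with $d_L(\C)=3$ and $\rho_L(\C)=1$. As predicted, $d(\C)=d(12,24)=3$. However, the points $03$, $04$, $20$ and $40$ are at Manhattan distance $2$ from $\C$, and $\rho(\C)=2$.
\end{example}

Let $h_1,\dots,h_n$ generate a finite abelian group $\Gamma\ne\{0\}$, and let $\pi(z)=\sum_i z_ih_i$ for $z\in\Z^n$. Write $z=z^+-z^-$ for the decomposition into positive and negative parts, and let
\[
D=\max_{y\in\Gamma}\,\min\{\|z\|_1:\pi(z)=y\},\qquad \ell(y)=\min\{\|z\|_1: z\ge0,\ \pi(z)=y\}.
\]
Thus $D$ is the undirected diameter of the Cayley graph, and $\max\ell$ is the directed one. For a group code $\C$ these notions are applied to $\Gamma=\G/\C$, with $h_i$ the class of the $i$-th unit vector. Conversely, any generators with $m_ih_i=0$ arise in this way from the kernel of $\pi$ on $\G$. The \emph{depth} of $x\in\G$ is $s(x)=\min_i\min\{x_i,m_i-1-x_i\}$.

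\begin{lemma}\label{syndrome}
Let $\C$ be a group code. Then the following statements hold:
\begin{enumerate}
\item $\rho_L(\C)=D$.
\item The Manhattan distance from the corner $(m_1-1,\dots,m_n-1)$ to $\C$ is $\ell(-\sum_ih_i)$.
\item Let $x\in\G$. Put $\varepsilon_i=1$ if $x_i\le(m_i-1)/2$, and $\varepsilon_i=-1$ otherwise. If $z\in\Z^n$ satisfies $\sum_iz_i\varepsilon_ih_i=-\pi(x)$ and $z_i\ge-s(x)$ for all $i$, then $d(x,\C)\le\|z\|_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The Lee distance from $x$ to $\C$ is the least $\|z\|_1$ with $\pi(z)=\pi(x)$.

(2) Let $x$ be the corner, so that $\pi(x)=-\sum_ih_i$. The codewords are the points $x-z$ with $0\le z_i<m_i$ and $\pi(z)=\pi(x)$. The condition $z_i<m_i$ holds automatically for a shortest $z\ge0$.

(3) Let $c_i$ be the residue of $x_i+\varepsilon_iz_i$ modulo $m_i$. Then $c\in\C$. Let $l_i=\max\{x_i,m_i-1-x_i\}$. If $z_i\le l_i$, no reduction takes place and $|c_i-x_i|=|z_i|$. Otherwise $|c_i-x_i|\le l_i<z_i$.
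\end{proof}

Changing the signs of the generators changes neither $D$ nor their orders. So, by part 3, any bound for $\max\ell$ in terms of $D$, $n$ and the $m_i$ is also a bound for $\rho(\C)$. For instance, $-h_i=(m_i-1)h_i$ gives
\begin{equation}\label{trivial}
\rho(\C)\le(q-1)\rho_L(\C)\qquad\text{if } m_i\le q \text{ for all } i.
\end{equation}

\section{Alphabet bound}\label{S3}

In this section $\G=\Z_q^n$. Let $\mu(q)$ be the least integer that is at least $q/2$ and is coprime to $q$. Then $\mu(2)=1$. For $q>2$, the value of $\mu(q)$ is $(q+1)/2$ if $q$ is odd, $q/2+1$ if $4\mid q$, and $q/2+2$ otherwise.

\begin{theorem}[Alphabet bound]\label{alphabet}
Let $q\ge2$. Then the following statements hold:
\begin{enumerate}
\item Every group code in $\Z_q^n$ satisfies $\rho(\C)\le\mu(q)\rho_L(\C)$.
\item For some $n\le2^{q^{4q}}$ there is a group code in $\Z_q^n$ with $\rho_L(\C)=2$ and $\rho(\C)\ge q$.
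\end{enumerate}
\end{theorem}

Part 2 rests on the next lemma. Its mechanism is due to Haight and Ruzsa \cite{Haight,Ruzsa}: each coordinate is designed to cancel the sums having one pattern of coincidences among their terms. Two changes are made here. Exact division is replaced by rounding, so that every modulus $q$ is allowed. The pattern is found by a decision tree, which avoids the tower.

\begin{lemma}\label{tree}
There are an integer $r\le q^{4q-5}$ and a set $A\subseteq\Z_q^r$ such that $A-A=\Z_q^r$ and $-\one=(-1,\dots,-1)$ is not a sum of fewer than $q$ elements of $A$, repetitions being allowed.
\end{lemma}

\begin{proof}
A \emph{count} will be a pair $(u,v)\ne(0,0)$ of non-negative integers. We define a rooted forest $V$, in which each node of level $l$ carries a list of $l$ counts $(u_1,v_1),\dots,(u_l,v_l)$.

The roots have level $1$, and are the counts with $u_1+v_1\le q-1$. A node of level $l$ has one child for each triple $(j,p,(u,v))$ such that $j\in[l]$, $p\in[q-1]$, and both $(u,v)$ and $(u_j-u,v_j-v)$ are counts. The list of the child is obtained by replacing the $j$-th entry with $(u_j-u,v_j-v)$ and appending $(u,v)$.

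The total $\sum_j(u_j+v_j)$ is the same at a node and at its children, so all levels are at most $q-1$. There are at most $q^2$ roots, and each node has at most $q^4$ children. Hence $r:=|V|\le2q^2q^{4(q-2)}\le q^{4q-5}$.

Let $\Gamma=\Z_q^V$, with coordinates $x_\nu\in[0,q-1]$. Each node of level $l$ determines a partition of $\Gamma$ into $l$ numbered cells. At a root the only cell is $\Gamma$. At the child $(j,p,(u,v))$ of a node $\nu$ of level $l$, the elements of cell $j$ with $x_\nu\ge p$ are moved to the new cell $l+1$. Define $a,b:\Gamma\to\Gamma$ by
\[
a(x)_\nu=\left\lceil\frac{v_j\,x_\nu}{u_j+v_j}\right\rceil,\qquad b(x)=a(x)-x,
\]
where $j$ is the cell containing $x$ at $\nu$, and $(u_j,v_j)$ is taken from the list of $\nu$. Let $A=a(\Gamma)\cup b(\Gamma)$. Then $A-A=\Gamma$.

The empty sum is not $-\one$. Consider a non-empty sum of at most $q-1$ terms, each written as $a(x)$ or $b(x)$. Say that a node \emph{fits} if, for every $j$, exactly $u_j$ of the $a$-terms and $v_j$ of the $b$-terms have their argument in cell $j$. Some root fits. Let $\nu$ be a fitting node of largest level.

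Suppose that two arguments $x,x'$ lie in the same cell $j$ and that $x_\nu<x'_\nu$. Splitting cell $j$ at $p=x'_\nu$ leaves terms on both sides, so a child of $\nu$ fits, a contradiction. Thus all the arguments in cell $j$ have the same $\nu$-th coordinate $\omega_j$. Their contribution to the $\nu$-th coordinate of the sum is
\[
(u_j+v_j)\left\lceil\frac{v_j\omega_j}{u_j+v_j}\right\rceil-v_j\omega_j\in[0,u_j+v_j-1].
\]
Adding over $j$, the $\nu$-th coordinate of the sum lies in $[0,q-2]$. Therefore the sum is not $-\one$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alphabet}]
(1) Let $\mu=\mu(q)$ and $y\in\Gamma$. Since $\mu$ is invertible modulo $q$, we can write $y=\mu\,\pi(z)$ with $\|z\|_1\le D$. Then $y=\pi(\mu z^++(q-\mu)z^-)$, and $0<q-\mu\le\mu$. So $\ell(y)\le\mu D$, and Lemma \ref{syndrome} applies.

(2) Let $A$ be as in Lemma \ref{tree}, and choose $a,b\in A$ with $a-b=\one$. Let $h_1,\dots,h_n$ consist of $q$ copies of every element of $A$, one further copy of $a$, and $q-1$ further copies of $b$. Then $\sum_ih_i=\one$ and $n\le q^{r+2}\le2^{q^{4q}}$. Let $\C$ be the kernel of $\pi$ on $\Z_q^n$. By Lemma \ref{syndrome}, $\rho_L(\C)\le2$ and $\rho(\C)\ge\ell(-\one)\ge q$. By \eqref{trivial}, $\rho_L(\C)\neq1$.
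\end{proof}

\section{Length bound}\label{S4}

Throughout this section $\Gamma\ne\{0\}$ is any finite abelian group with generators $h_1,\dots,h_n$, and $L=\log 2n$. For each $y\in\Gamma$ fix $\xi(y)\in\Z^n$ with $\pi(\xi(y))=y$ and $\|\xi(y)\|_1\le D$.

Let $U$ be a uniformly random element of $\Gamma$, and let $H$ be the Shannon entropy with natural logarithms. For a random element $Y$ of $\Gamma$, the \emph{deficiency} $\beta(Y)=\ln|\Gamma|-H(Y)$ is its relative entropy with respect to $U$. A function $F:\Gamma\to\mathbb{R}$ is \emph{Lipschitz} if $|F(y+h_i)-F(y)|\le1$ for all $y$ and $i$.

The first lemma is an entropy form of Ruzsa's argument in \cite{Ruzsa}.

\begin{lemma}\label{halving}
For each integer $t\ge0$ there is a random element $X_t$ of $\Gamma$ such that $\ell(X_t)\le tD$ always, and $\beta(X_t+Y)\le2^{-t}\beta(Y)$ for every $Y$ independent of $X_t$.
\end{lemma}

\begin{proof}
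Let $a=\pi(\xi(U)^+)$ and $b=\pi(\xi(U)^-)$, with $U$ independent of $Y$. The pair $(Y+a,Y+b)$ determines $U=a-b$, and then $Y$. Hence
\[
H(Y+a)+H(Y+b)\ge H(Y)+\ln|\Gamma|,
\]
that is, $\beta(Y+a)+\beta(Y+b)\le\beta(Y)$. Let $X_1$ be $a$ or $b$ according to an independent fair coin. By concavity of entropy, $\beta(Y+X_1)\le\beta(Y)/2$. Let $X_t$ be a sum of $t$ independent copies of $X_1$.
\end{proof}

Used directly, Lemma \ref{halving} needs about $\log\log|\Gamma|$ steps to make $X_t$ nearly uniform. The point of this section is that it applies to every $Y$, so a single $X_t$ can be used at all scales at once.

The next lemma is a transportation inequality in the manner of \cite{BG}. Two standard facts are needed for it \cite[Chapters 4 and 6]{BLM}. First, if a function $\Phi$ of independent variables changes by at most $c_i$ when the $i$-th variable changes, then $\E e^{\lambda(\Phi-\E\Phi)}\le e^{\lambda^2\sum c_i^2/8}$. Second, $\E_Pf\le \mathrm{KL}(P\|Q)+\ln\E_Qe^f$ for probability measures $P$ and $Q$ on a finite set.

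\begin{lemma}\label{noise}
Let $F$ be Lipschitz and $v\in\Z^n$. Let $\zeta=\sum_i\epsilon_iv_ih_i$, where the $\epsilon_i$ are independent fair signs. If $Y$ is independent of $\zeta$, then
\[
|\E F(Y+\zeta)-\E F(Y)|\le2\|v\|_2\sqrt{\beta(Y)}.
\]
\end{lemma}

\begin{proof}
Let $\delta,\delta'$ be independent and uniform in $\{0,1\}^n$. For fixed $y$, put $\Phi(\delta)=F(y+\sum_i\delta_iv_ih_i)$. The first fact gives $\E e^{\lambda(\Phi(\delta)-\Phi(\delta'))}\le e^{\lambda^2\|v\|_2^2/4}$ for all real $\lambda$. Let $\zeta'=\sum_i(\delta_i-\delta_i')v_ih_i$. Averaging over $y$, and taking $U$ independent of $\zeta'$,
\begin{equation}\label{lazy}
\E e^{\lambda(F(U+\zeta')-F(U))}\le e^{\lambda^2\|v\|_2^2/4}.
\end{equation}

Write $\zeta=\zeta_1+\zeta_2$ by sending each term to one of the two sums according to a fair coin. Each of $\zeta_1,\zeta_2$ has the law of $\zeta'$, and $U+\zeta_1$ is uniform and independent of $\zeta_2$. Now
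\[
F(U+\zeta)-F(U)=\big(F(U+\zeta_1+\zeta_2)-F(U+\zeta_1)\big)+\big(F(U+\zeta_1)-F(U)\big).
\]
The Cauchy--Schwarz inequality and \eqref{lazy}, applied with $2\lambda$, give $\E e^{\lambda(F(U+\zeta)-F(U))}\le e^{\lambda^2\|v\|_2^2}$.

The relative entropy of $(Y,\zeta)$ with respect to $(U,\zeta)$ is $\beta(Y)$. By the second fact,
\[
\lambda\big(\E F(Y+\zeta)-\E F(Y)\big)\le\beta(Y)+\lambda^2\|v\|_2^2
\]
for all real $\lambda$. Optimizing over $\lambda$ finishes the proof.
\end{proof}

The following proof joins $X_t$ to a nearly uniform element by rounding a random word to coarser and coarser scales. The rounding is a form of Maurey's empirical method \cite{Pisier}. Sampling was used for a related purpose by Croot and Sisask \cite{CS}.

\begin{lemma}\label{chain}
There is an absolute constant $c_0$ such that, for every Lipschitz $F$ and every $t\ge0$,
\[
|\E F(X_t)-\E F(U)|\le c_0\,2^{-t/2}L^{3/2}D.
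\]
\end{lemma}

\begin{proof}
Take $U$ independent of $X_t$. We define random vectors $\xi_j\in2^j\Z^n$, starting with $\xi_0=\xi(U)$. Let $v_{j,i}=2^j$ if $\xi_{j,i}/2^j$ is odd, and $v_{j,i}=0$ otherwise. Put
\[
\xi_{j+1,i}=\xi_{j,i}-\epsilon_{j,i}v_{j,i},
\]
where the $\epsilon_{j,i}$ are new independent fair signs. Since $|\xi_{j,i}|\ge v_{j,i}$, this step preserves the expected absolute value of each coordinate. So, with $M_j=D/2^j$,
\[
\E\|\xi_j/2^j\|_1\le M_j,\qquad \E\|v_j\|_2^2\le4^j\min\{M_j,n\}.
\]

Compare the law of $\xi_j/2^j$ with the probability measure on $\Z^n$ that is proportional to $\alpha^{\|w\|_1}$, where $\alpha=M_j/(M_j+n)$. Its normalizing constant is $(1+2M_j/n)^n$. By Gibbs' inequality,
\[
H(\xi_j)\le H_j:=M_j\ln(1+n/M_j)+n\ln(1+2M_j/n).
\]

Let $W_j=U-\pi(\xi_j)$. Then $W_0=0$ and $W_{j+1}=W_j+\sum_i\epsilon_{j,i}v_{j,i}h_i$. Let $\beta_j$ be the deficiency of the conditional law of $W_j$ given $\xi_j$. Given $\xi_j$, the element $W_j$ is a translate of $U$. Therefore
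\[
\E\beta_j=H(U)-H(U\mid\xi_j)\le H(\xi_j)\le H_j.
\]

Given $\xi_j$, the vector $v_j$ is fixed, and $X_t$, $W_j$ and the signs $\epsilon_{j,i}$ are independent. Apply Lemmas \ref{halving} and \ref{noise} conditionally on $\xi_j$, and then the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{step}
|\E F(X_t+W_{j+1})-\E F(X_t+W_j)|\le2\,\E\Big[\|v_j\|_2\sqrt{2^{-t}\beta_j}\Big]\le2^{1-t/2}D\,T_j,
\end{equation}
where $T_j=\sqrt{\min\{M_j,n\}H_j}\,/M_j$.

Let $J$ be the least index with $M_J<1$. Since $D\ge1$, we have $M_J\ge1/2$. There are two ranges of indices.
\begin{itemize}
\item If $M_j\ge n$, then $T_j\le(n/M_j)\sqrt{1+\ln(1+2M_j/n)}$. The numbers $M_j/n\ge1$ form a geometric progression of ratio $1/2$, so these $T_j$ add up to $O(1)$.
\item If $1/2\le M_j<n$, then $H_j\le M_j(2+\ln(1+2n))$, and so $T_j=O(\sqrt L)$. At most $L$ indices $j<J$ are of this kind.
\end{itemize}
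Summing \eqref{step} over $j<J$ shows that
\[
|\E F(X_t+W_J)-\E F(X_t)|=O(2^{-t/2}L^{3/2}D).
\]

Finally, $\beta(W_J)\le\E\beta_J\le H_J=O(L)$ by concavity of entropy. Hence $\beta(X_t+W_J)=O(2^{-t}L)$ by Lemma \ref{halving}. The values of $F$ lie in an interval of length $D$. By Pinsker's inequality, $|\E F(X_t+W_J)-\E F(U)|=O(2^{-t/2}L^{1/2}D)$.
\end{proof}

\begin{theorem}\label{forward}
There is an absolute constant $c_1$ with the following property. For every $R\ge2$ and every $y\in\Gamma$ there is $z\in\Z^n$ such that
\[
\pi(z)=y,\qquad \|z\|_1\le c_1D\log(RL),\qquad \|z^-\|_1\le D/R.
\]
\end{theorem}

\begin{proof}
For $\theta\ge1$, let
\[
\ell_\theta(y)=\min\{\|z^+\|_1+\theta\|z^-\|_1:\pi(z)=y\}.
\]
This function is subadditive, with $\ell_\theta(h_i)\le1$ and $\ell_\theta(-h_i)\le\theta$. So $\ell_\theta/\theta$ is Lipschitz. Let $t=\lceil\log(\theta^2L^3)\rceil$. Since $\ell_\theta(X_t)\le\ell(X_t)\le tD$, Lemma \ref{chain} gives $\E\ell_\theta(U)\le(t+c_0)D$. Both $U$ and $y-U$ are uniform, and so
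\[
\ell_\theta(y)\le\E\ell_\theta(U)+\E\ell_\theta(y-U)\le2(t+c_0)D.
\]
A vector $z$ attaining $\ell_\theta(y)$ has $\|z\|_1\le2(t+c_0)D$ and $\|z^-\|_1\le2(t+c_0)D/\theta$.

Take $\theta=c'(RL)^2$. Then $t\le2\log c'+7\log(RL)+1$. If the absolute constant $c'$ is large enough, it follows that $2(t+c_0)\le\theta/R$.
\end{proof}

\begin{theorem}[Length bound]\label{length}
There is an absolute constant $c$ such that the following statements hold for every group code $\C$ of length $n$ with $m_i\le q$ for all $i$:
\begin{enumerate}
\item $\rho(\C)\le c\,\log(q\log 2n)\,\rho_L(\C)$.
\item $\rho(\C)\le c\,(\log 2n)\,\rho_L(\C)$.
\item Every $x\in\G$ satisfies
\[
d(x,\C)\le c\,\log\!\Big(\Big(2+\frac{\rho_L(\C)}{s(x)+1}\Big)\log 2n\Big)\,\rho_L(\C).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{syndrome}, for parts 1 and 2 it suffices to bound $\ell(y)$ for every $y\in\Gamma$.

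(1) Apply Theorem \ref{forward} with $R=q$, and replace each negative coordinate $z_i$ with $(m_i-1)|z_i|$. This preserves $\pi(z)$, and increases $\|z\|_1$ by at most $q\|z^-\|_1\le D$.

(2) Let $w=\lfloor D/n\rfloor$, and apply Theorem \ref{forward} to $y-w\sum_ih_i$ with $R=2n$. The coordinates of $z$ are integers that are at least $-D/n$, so $z+w\one\ge0$. This vector represents $y$, and its norm is at most $c_1D\log(2nL)+D=O(DL)$.

(3) Apply Theorem \ref{forward} to $-\pi(x)$ and the generators $\varepsilon_ih_i$ of Lemma \ref{syndrome}, with $R=2+D/(s(x)+1)$. Then $\|z^-\|_1<s(x)+1$, so part 3 of that lemma applies.
\end{proof}

Part 3 does not involve the alphabet. It shows that the upper bound on the distance to the code grows only logarithmically as a point approaches the boundary.

\begin{corollary}\label{least}
Let $n_q$ be the least length of a group code over $\Z_q$ with $\rho\ge(q/2)\rho_L$. There is an absolute constant $c_2>0$ such that, for all large $q$,
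\[
2^{2^{c_2q}}\le n_q\le2^{q^{4q}}.
\]
\end{corollary}

\begin{proof}
The upper bound is part 2 of Theorem \ref{alphabet}. By part 1 of Theorem \ref{length}, $q\log 2n_q\ge2^{q/(2c)}$, which gives the lower bound.
\end{proof}

\section{Haar codes}\label{S5}

Over large alphabets, a large ratio occurs at much smaller lengths. The construction below uses the Haar basis. The worst path in a binary tree loses one unit at each of $k$ levels, while a typical path moves only by $\sqrt k$. The same contrast is used in discrepancy theory \cite{LN}. The construction has an evident continuous version, for which no priority is claimed here (compare \cite{RR,LWX}).

\begin{theorem}\label{haar}
Let $k\ge1$, $q=2^{k+1}$ and $n=(k+1)2^k$. Then there is a group code $\C\subseteq\Z_q^n$ with $\rho(\C)\ge k2^k$ and $\rho_L(\C)\le2^k\sqrt{k+1}$.
\end{theorem}

\begin{proof}
Let $\Omega=\{\pm1\}^k$. A \emph{node} is a word $\nu\in\{\pm1\}^l$ with $0\le l<k$. For $w\in\Omega$, put $\chi_\nu(w)=w_{l+1}$ if $w$ begins with $\nu$, and $\chi_\nu(w)=0$ otherwise. The vectors $\chi_\nu$, together with $\one$, form an orthogonal basis of $\mathbb{R}^\Omega$. For $z\in\Z^\Omega$ write
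\[
z=\bar z\,\one+\sum_\nu\hat z(\nu)\chi_\nu,\qquad \hat z(\nu)=2^{l-k}\langle z,\chi_\nu\rangle.
\]
Let $\sigma(z)=(\hat z(\nu)\bmod2)_\nu$ and $\Gamma=\sigma(\Z^\Omega)$. Since $\hat z(\nu)\in2^{-k}\Z$, we have $q\Gamma=0$.

Let $\tau=(k+1)\one+\sum_\nu\chi_\nu$, so that $\tau(w)=k+1+w_1+\dots+w_k\ge1$. Let $h_1,\dots,h_n$ consist of $\tau(w)$ copies of $\sigma(e_w)$ for each $w\in\Omega$, where $e_w$ is a unit vector. Their number is $(k+1)2^k$. Let $\C$ be the kernel of $\pi$ on $\Z_q^n$.

Let $z\in\Z^\Omega$. Subtracting integer multiples of $\one$ and of the vectors $2\chi_\nu$ does not change $\sigma(z)$. So we may assume that $|\bar z|\le1$ and $|\hat z(\nu)|\le1$ for all $\nu$. By orthogonality, each of the $k$ levels then contributes at most $2^k$ to $\|z\|_2^2$, and so does the constant term. Hence $\|z\|_1\le2^{k/2}\|z\|_2\le2^k\sqrt{k+1}$. This bounds $\rho_L(\C)$.

Every coordinate of $-\sum_ih_i=-\sigma(\tau)$ is $1$ modulo $2$. Suppose that $z\ge0$ has this value of $\sigma$. Then $|\hat z(\nu)|\ge1$ for all $\nu$. The means of $z$ over the words beginning with $(\nu,1)$ and with $(\nu,-1)$ are obtained from its mean over the words beginning with $\nu$ by adding $\hat z(\nu)$ and $-\hat z(\nu)$. Start at the empty word, and always pass to the smaller of the two means. After $k$ steps we reach $w\in\Omega$ with $0\le z(w)\le\bar z-k$. Thus $\|z\|_1=2^k\bar z\ge k2^k$, and part 2 of Lemma \ref{syndrome} gives $\rho(\C)\ge k2^k$.
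\end{proof}

Let $\kappa(q,n)$ be the largest value of $\rho/\rho_L$ among group codes of length $n$ with $m_i\le q$ for all $i$. It is non-decreasing in $q$. It is also non-decreasing in $n$, because $\C$ and $\C\times\Z_2$ have the same covering radii.

\begin{corollary}\label{summary}
Let $q\ge2$, $n\ge1$ and $\Lambda=\min\{q,\log(q\log 2n),\log 2n\}$. There are absolute constants $c_3,c_4>0$ such that the following statements hold:
\begin{enumerate}
\item $c_3\sqrt\Lambda\le\kappa(q,n)\le c_4\Lambda$.
\item If $q\le\log 2n$, then $\kappa(q,n)\ge c_3\Lambda/\log 2\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{trivial} and Theorem \ref{length}. Since $\kappa(q,n)\ge1$, we may assume that $\Lambda$ is large when proving the lower bounds. Let $L=\log 2n$.

Suppose that $q\le L$. Then $\Lambda\le\min\{q,2\log L\}$. Let $p=\lfloor\Lambda/(16\log 2\Lambda)\rfloor$. Then $2\le p\le q$ and $4p\log p\le\Lambda/4\le\frac12\log L$. Hence $p^{4p}\le\sqrt L\le\log n$. Part 2 of Theorem \ref{alphabet}, applied to $\Z_p$, gives $\kappa(q,n)\ge p/2$. This proves part 2, and also part 1 in this case.

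Suppose that $q>L$. Then $\Lambda\le\min\{2\log q,L\}$. For $k=\lfloor\Lambda/4\rfloor$ we have $2^{k+1}\le q$ and $(k+1)2^k\le n$. Theorem \ref{haar} gives $\kappa(q,n)\ge k/\sqrt{k+1}$.
\end{proof}

\section*{Conclusion}

Passing from the Lee distance to the Manhattan distance never changes the minimum distance of a group code. Over $\Z_q$ it can multiply the covering radius by $q/2$, and never by more than $q/2+2$. The extreme behaviour requires a length that is doubly exponential in $q^{1+o(1)}$.

Three gaps remain. The additive constant in Theorem \ref{alphabet} is not determined in general; for odd $q$, the supremum of the ratio lies in $[q/2,(q+1)/2]$. The order of $\log\log n_q$ is only known to lie between $q$ and $q\log q$. Finally, when the alphabet is unrestricted, the largest ratio at length $n$ is only shown to lie between the orders $\sqrt{\log n}$ and $\log n$. It would be interesting to know whether the term $\log q$ in Theorem \ref{length} can be replaced by $\sqrt{\log q}$, which is the order that the Haar codes attain.

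\end{document}
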